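\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Detecting Events Below the Noise: Near-Optimal Subsampled\\ Point-to-Subspace Proximity Tests under Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In low-rank event detection, the normal readings of $n$ sensors form a point of an $r$-dimensional subspace, corrupted by independent noise that is uniform on $[-\Delta,\Delta]$. We ask how many sensors must be read to detect an event weaker than the noise, when the subspace and $\Delta$ are known. An event differs from every point of the subspace by at least $\tau\le\Delta$ on at least a fraction $\epsilon\le 1/8$ of the sensors. For constant error probability and sufficiently large $n$, we show that the answer for the worst subspace is
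\[
r+\frac{\Delta}{\tau}\Big(\frac1\epsilon+\min\Big\{r,\frac{r^{3/4}}{\sqrt\epsilon}\Big\}\Big),
\]
up to a factor polylogarithmic in $r$ alone. The upper bound holds for every subspace and is attained by a non-adaptive polynomial-time test. The lower bound holds for all adaptive tests. By comparison, checking the feasibility of a uniformly subsampled linear program can require order $r\Delta/(\epsilon\tau)$ readings.
\end{abstract}

\section{Introduction}

Many incidents in a large monitored system disturb many sensors a little and no sensor a lot. A blocked road, for example, shifts the flows across a district by less than the measurement error of any one induction loop. Such an incident can be found only by combining sensors, and a real-time monitor may be able to read only a few of them.

Marecek, Maroulis, Kalogeraki and Gunopulos \cite{MMKG} proposed a framework for this situation. Normal behaviour is a low-rank subspace observed through uniform noise. The monitor samples coordinates uniformly and raises an alarm if no point of the subspace fits the sample within the noise bound. The sample size in their guarantee does not depend on the number of sensors. It is stated in terms of the fraction of constraints that the input violates, which leaves open how many readings an event of a given strength requires, and which test one should use.

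There are three difficulties.
(1) Under uniform noise, most of the information lies in the rare readings whose noise is close to $\pm\Delta$.
(2) To recognise these readings, one has to fit $r$ unknown coefficients, and the error of the fit can be much larger than the event.
(3) The subspace is arbitrary and known to the monitor. An upper bound therefore cannot assume incoherence, and a lower bound must allow sensors to be chosen adaptively.

We address these by rounding residuals to multiples of $2\Delta$. This gives exactly unbiased estimates of a displacement and of its square, with variances that vanish as the displacement does. From them we estimate the squared distance to the subspace, in which the error of the fit cancels.

We assume throughout that the subspace and $\Delta$ are known, that the noise is independent and exactly uniform, and that the event has size $\tau\le\Delta$ on a fraction $\epsilon\le1/8$ of sufficiently many sensors. Our contributions are:
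\begin{itemize}
\item a non-adaptive test for every subspace which, for fixed $\epsilon$, reads $O(r+r^{3/4}\Delta/\tau)$ coordinates;
\item a lower bound for all adaptive tests, which matches the upper bound in $r$, $\epsilon$ and $\tau$ simultaneously, up to a factor $O(\log^{5/2}2r)$, and up to $O(\sqrt{\log 2r})$ for fixed $\epsilon$;
\item a proof that tests which wait for an infeasible sample need $\Omega(r\Delta/\tau)$ readings on some subspaces, and $\Omega(r\Delta/(\epsilon\tau))$ if they sample uniformly.
\end{itemize}

\section{An Approach}

\subsection{A Model}

Let $R\in\R^{r\times n}$ have columns $a_1,\dots,a_n$, where $r\ge1$. The incoming data are
\begin{equation}\label{eq:model}
x=cR+e+\xi ,
\end{equation}
where $c\in\R^r$ is unknown and the $\xi_j$ are independent and uniform on $[-\Delta,\Delta]$. Normal behaviour is $e=0$, as in \cite{MMKG}. Reading a coordinate twice returns the same value.

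\begin{dfn}
A vector $e\in\R^n$ is an \emph{$(\epsilon,\tau)$-event} if, for every $c'\in\R^r$, at least $\epsilon n$ coordinates satisfy $|e_j-(c'R)_j|\ge\tau$.

A \emph{tester} is a randomised algorithm that knows $R,\Delta,\epsilon,\tau$ and reads coordinates of $x$, possibly adaptively. For every $c$, it must raise an alarm with probability at most $1/3$ if $e=0$, and with probability at least $2/3$ if $e$ is an $(\epsilon,\tau)$-event. Its \emph{cost} is the largest number of coordinates it may read.
\end{dfn}

Probabilities are over both the noise and the algorithm. If some values are missing, in a known pattern independent of the noise, the definition is applied to the sensors that report. We write
\begin{equation}\label{eq:B}
\kappa=\frac\Delta\tau,\qquad
B=r+\kappa\Big(\frac1\epsilon+\min\Big\{r,\frac{r^{3/4}}{\sqrt\epsilon}\Big\}\Big),\qquad
L=\log\big(2\min\{r,1/\epsilon\}\big).
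\end{equation}
The letter $C$ denotes a large absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm. In lemmas, algorithms and proofs, we rescale so that $\Delta=1$.

\subsection{Two Unbiased Statistics}

For $u\in\R$, let $q(u)$ be the nearest even integer, with ties broken towards zero. Put
\[
h(u)=u^2-(u-q(u))^2,\qquad o(u)=(|u|-1)_+ .
\]
We call $o(u)$ the overshoot. All three functions vanish on $[-1,1]$. Part (a) below is the classical identity of dithered quantisation \cite{Schuchman,GrayStockham}.

\begin{lem}\label{lem:round}
Let $u=z+\xi$, where $z$ is fixed and $\xi$ is uniform on $[-1,1]$.
\begin{enumerate}
\item[(a)] $\E q(u)=z$ and $\E h(u)=z^2$.
\item[(b)] $\Pr[o(u)>0]=\min\{|z|/2,1\}$. Given that it is positive, $o(u)$ is uniform on $((|z|-2)_+,|z|)$.
\item[(c)] $\E q(u)^2\le z^2+2|z|$ and $\E h(u)^2\le C(|z|^3+z^4)$.
\item[(d)] $\E \exp(t(q(u)-z))\le \exp(2t^2|z|)$ for $|t|\le1/2$.
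\end{enumerate}
\end{lem}

\begin{proof}
The variable $u$ is uniform on an interval of length $2$. This gives (b), and shows that $u-q(u)$ is uniform on $[-1,1]$, which gives (a). The variable $q(u)$ is supported on two consecutive even integers and has mean $z$. Its variance is thus $d(2-d)\le2|z|$, where $d$ is the distance from $z$ to $2\mathbb Z$. Since $|q(u)-z|\le2$, and $e^y\le1+y+y^2$ for $|y|\le1$, (d) follows. Finally, $h=4o$ for $|u|\le3$, and $0\le h\le u^2\le 4o+o^2$ otherwise. Together with (b), this completes (c).
\end{proof}

\section{The Algorithms}

Two components are needed. The first fits $c$ so that, in normal operation, each unread coordinate is predicted with error of order $r/s$ after $O(s)$ readings. The second tests fresh residuals. The coordinates read by both depend on $R$ and on random choices, but not on $x$.

\subsection{Fitting Component}

A \emph{spanner} of $J\subseteq[n]$ is a set $S\subseteq J$ of size $2r$ such that each $a_j$, $j\in J\setminus S$, equals $\sum_{i\in S}b_{ji}a_i$ with $\sum_i b_{ji}^2\le2$.

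If $|J|\ge2r$, a spanner is found by the usual exchange argument \cite{Fedorov,AK}. Work in the span of $\{a_j\}_{j\in J}$, start from any spanning $S$ of size $2r$, and put $\Gamma=\sum_{i\in S}a_ia_i^\top$. The coefficients $b_{ji}=a_j^\top\Gamma^{-1}a_i$ have squared norm $a_j^\top\Gamma^{-1}a_j$. If this exceeds $2$, adding $j$ multiplies $\det\Gamma$ by more than $3$. The leverage scores of the $2r+1$ vectors sum to at most $r$, so deleting the vector of least leverage multiplies $\det\Gamma$ by more than $1/2$. Each exchange gains a factor $3/2$, and the process stops, in polynomial time for rational $R$.

With these coefficients, any least-squares fit $d$ to data $(y_i)_{i\in S}$ satisfies $d\cdot a_j=\sum_i b_{ji}y_i$.

\begin{algorithm}[ht]
\caption{Fitting by rounded residuals}\label{alg:fit}
\begin{algorithmic}[1]
\item[] \textbf{Input}: $R$, access to $x$, and $s=2^Kr$ with an integer $K\ge0$
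\STATE $J\leftarrow[n]$, $\hat c\leftarrow0$
\FOR{$k=0,\dots,K$}
\STATE repeat $16\cdot2^k$ times: find a spanner of $J$ and remove it from $J$
\STATE for $i$ in these spanners, set $y_i=x_i$ if $k=0$, and $y_i=q(x_i-\hat c\cdot a_i)$ otherwise
\STATE for each of these spanners $S$, let $d_S$ minimise $\sum_{i\in S}(y_i-d\cdot a_i)^2$
\STATE add the average of the vectors $d_S$ to $\hat c$
\ENDFOR
\STATE \textbf{return} $\hat c$ and $J$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fit} reads fewer than $64s$ coordinates.

\subsection{Subsampled Point-to-Subspace Proximity Tester}

Let $J$ be the set of unread coordinates, and put $m=|J|$ and $w=r/s$. For $j\in J$, write $u_j=x_j-\hat c\cdot a_j$ and $o_j=o(u_j)$. Let $P$ be the orthogonal projection of $\R^J$ onto $V=\{(c'\cdot a_j)_{j\in J}:c'\in\R^r\}$. Set
\[
\pi_j=\frac sm+\frac{P_{jj}}w,\qquad p_j=\min\{1,\pi_j\},
\]
so that $\sum_j\pi_j\le2s$. With independent sampling indicators $\chi_j$ of mean $p_j$, define
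\begin{align}
\widehat D&=\frac1m\Big(\sum_j(1-P_{jj})\frac{\chi_j}{p_j}h(u_j)-\sum_{i\ne j}P_{ij}\frac{\chi_i\chi_j}{p_ip_j}q(u_i)q(u_j)\Big),\label{eq:D}\\
G&=\sum_j\frac{\chi_j\pi_j}{p_j}\,\one[o_j>0]\,(1+o_j/w)^4.\label{eq:G}
\end{align}
By Lemma~\ref{lem:round}(a), $\widehat D$ is unbiased for $\|e_J-Pe_J\|^2/m$, whatever $\hat c$ is. An event may spoil the fit and inflate the variance of $\widehat D$. The statistic $G$ raises the alarm in that case. For sparse events, it is enough to look at the largest overshoot.

\begin{algorithm}[ht]
\caption{Proximity tester, with absolute constants $C_0$ and $C_1$}\label{alg:test}
\begin{algorithmic}[1]
\IF{$\epsilon\ge r^{-1/2}$}
\STATE run Algorithm~\ref{alg:fit} with the least $s=2^Kr\ge C_1B$
\STATE draw the indicators $\chi_j$ and read the sampled coordinates
\STATE raise an alarm if $G>C_0r$ or $\widehat D>\epsilon\tau^2/16$
\ELSE
\STATE run Algorithm~\ref{alg:fit} with the least $s=2^Kr\ge C_1(1/\epsilon+r\log2r)/\tau$
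\STATE sample each $j\in J$ independently with probability $16/(\epsilon\tau m)$
\STATE raise an alarm if a sampled coordinate has $o_j>\tau/2$
\ENDIF
\item[] In either branch, if the sample from $J$ has more than $20s$ elements, stop without reading it.
\end{algorithmic}
\end{algorithm}

The spanners, their pseudo-inverses, an orthonormal basis of $V$ and the sample can all be prepared in advance. A query then takes $O(rs)$ arithmetic and rounding operations.

\section{An Analysis}

Informally, the residuals have displacements of order $w=r/s$, so about $sw=r$ of the sampled readings overshoot. These behave like $r$ measurements with noise $w$. A mean square can be estimated from them to within $w^2/\sqrt r$, while an event contributes at least $\epsilon\tau^2$. Equating the two gives $s=r^{3/4}/(\tau\sqrt\epsilon)$. Our main result says that this is achievable for every subspace and, together with the simpler terms of \eqref{eq:B}, nearly optimal.

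\begin{thm}\label{thm:main}
In model \eqref{eq:model}, let $0<\tau\le\Delta$ and $0<\epsilon\le1/8$.

(i) If $n\ge CLB/\epsilon$, then for every $R\in\R^{r\times n}$, Algorithm~\ref{alg:test} is a tester of cost at most $CLB$. If $\epsilon\ge r^{-1/2}$, the factor $L$ can be omitted in both places.

(ii) If $n\ge Cr\epsilon^{-1}\log(2/\epsilon)$, there is an $R\in\R^{r\times n}$ for which every tester, adaptive or not, has cost at least
\[
\frac{B}{CL\sqrt{\log 2r}}.
\]
With $L$ replaced by $\log(en/r)$, this bound holds for a standard Gaussian matrix $R$ with probability at least $1-2e^{-r/C}$.
\end{thm}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For (ii), we approximate uniform noise by Gaussian noise with a random mean and variance, and reveal both to the tester. Few readings receive a very small variance, and the unknown $c$ absorbs the event on those. What remains is a sequence of adaptive Gaussian measurements whose total precision has small norm and small trace. We show that such measurements cannot detect a random symmetric event.

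The theorem also gives the weakest event that can be detected when all sensors may be read.

\begin{cor}\label{cor:full}
For each $0<\epsilon\le1/8$ there is a constant $C_\epsilon$ such that the following holds for $n\ge C_\epsilon r$ and $0<\tau\le\Delta$. If $\tau\ge C_\epsilon\Delta r^{3/4}/n$, every $R$ admits a tester. If $\tau\le\Delta r^{3/4}/(C_\epsilon n\sqrt{\log2r})$, some $R$ admits none.
\end{cor}

\begin{proof}
For fixed $\epsilon$, $L$ is bounded and $B$ is of order $r+\kappa r^{3/4}$. In the first case, the hypothesis of Theorem~\ref{thm:main}(i) holds. In the second, the bound in (ii) exceeds $n$.
\end{proof}

Next, consider one-sided error. Call a tester \emph{conservative} if it raises an alarm only when no $c'$ satisfies $|x_j-(c'R)_j|\le\Delta$ on all the coordinates it has read. The test of \cite{MMKG} has this form and samples uniformly.

\begin{thm}\label{thm:cons}
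Let $0<\tau\le\Delta$, $0<\epsilon\le1/8$ and $n\ge Cr\epsilon^{-1}\log(2/\epsilon)$. There is an $R$ for which every conservative tester has cost at least $r\kappa/C$. There is also an $R$ for which every conservative tester that reads a uniformly random set of a fixed size has cost at least $r\kappa/(C\epsilon)$.
\end{thm}

The proof is in Appendix~\ref{app:cons}. For fixed $\epsilon$ and $\kappa\ge r^{1/4}$, allowing false alarms thus saves a factor of order $r^{1/4}$ in the worst case. At $\epsilon=1/r$, the uniformly subsampled feasibility test can need order $r^2\kappa$ readings, whereas Algorithm~\ref{alg:test} reads $O(r\kappa\log 2r)$.

\section{Related Work}

The guarantee in \cite{MMKG} is an $\epsilon$-net argument that uses only the number of violated constraints. Epstein and Silwal \cite{ES} give sampling testers for LP-type problems in general, with cost linear in the dimension. Testers of this kind reject on an infeasible subsample, which is the situation covered by Theorem~\ref{thm:cons}.

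Matched subspace detection in Gaussian noise is classical \cite{SF}. Balzano, Recht and Nowak \cite{BRN} analyse it with missing data, under incoherence. With Gaussian noise of standard deviation $\Delta$, events with fixed $\epsilon$ need order $\kappa^4$ readings even without a subspace \cite{IS,Baraud}. Estimating a residual by a quadratic form with its diagonal corrected, as in \eqref{eq:D}, follows Dicker \cite{Dicker} and Kong and Valiant \cite{KV}. Lower bounds for adaptive Gaussian sensing appear in \cite{ACD}. The version we need limits both the norm and the trace of the precision, and we prove it in Lemma~\ref{lem:gauss}.

For estimation, it is well known that uniform noise allows errors of order $1/s$ in place of $1/\sqrt s$. Rangan and Goyal \cite{RG} give a recursive estimator with this rate. Yi and Neykov \cite{YN} analyse the Chebyshev estimator in growing dimension. Recent work adapts to unknown noise distributions \cite{CV,CS}. These results concern the fitting of $c$, which here is only a preliminary step.

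The closest work on testing that we know is by Rei\ss{} and Wahl \cite{RW}. They study a Poisson process above a H\"older boundary curve, construct unbiased estimators of nonlinear functionals of the curve, and derive separation rates from them. We use the same principle. Our null hypothesis is an arbitrary subspace, our alternatives have no smoothness, and the tester chooses what to observe. We are not aware of earlier matching bounds for this problem.

\section{Conclusions}

For a known subspace, known uniform noise and sufficiently many sensors, we have determined the worst-case cost of detecting a weak event, up to logarithms of the rank. The cost is linear in the noise-to-signal ratio $\Delta/\tau$. For widespread events, its coefficient grows as $r^{3/4}$, whereas feasibility tests need $r$.

The constants have not been optimised, and we report no experiments. The tester relies on the noise being exactly uniform, as it is under subtractive dithering. It remains open to remove the logarithms and to find the optimal cost when $R$ or $\Delta$ is known only approximately.

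\begin{thebibliography}{99}
\bibitem{MMKG} J. Marecek, S. Maroulis, V. Kalogeraki, and D. Gunopulos, ``Low-rank methods in event detection and subsampled point-to-subspace proximity tests,'' arXiv:1802.03649.
\bibitem{Schuchman} L. Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol. 12, 1964.
\bibitem{GrayStockham} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Fedorov} V. V. Fedorov, \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{ES} R. Epstein and S. Silwal, ``Property testing of LP-type problems,'' in \emph{ICALP}, 2020.
\bibitem{SF} L. L. Scharf and B. Friedlander, ``Matched subspace detectors,'' \emph{IEEE Trans. Signal Process.}, vol. 42, 1994.
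\bibitem{BRN} L. Balzano, B. Recht, and R. Nowak, ``High-dimensional matched subspace detection when data are missing,'' in \emph{ISIT}, 2010.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Baraud} Y. Baraud, ``Non-asymptotic minimax rates of testing in signal detection,'' \emph{Bernoulli}, vol. 8, 2002.
\bibitem{Dicker} L. H. Dicker, ``Variance estimation in high-dimensional linear models,'' \emph{Biometrika}, vol. 101, 2014.
\bibitem{KV} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' in \emph{NeurIPS}, 2018.
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{RG} S. Rangan and V. K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
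\bibitem{YN} Y. Yi and M. Neykov, ``Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,'' arXiv:2108.07630.
\bibitem{CV} S. Compton and G. Valiant, ``Attainability of two-point testing rates for finite-sample location estimation,'' arXiv:2502.05730.
\bibitem{CS} S. Compton and T. Schramm, ``Algorithms for adaptive and heteroskedastic linear regression at the computational threshold,'' arXiv:2608.18402.
\bibitem{RW} M. Rei\ss{} and M. Wahl, ``Functional estimation and hypothesis testing in nonparametric boundary models,'' \emph{Bernoulli}, vol. 25, 2019.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, 2008.
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
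\end{thebibliography}

\appendices

\section{Proof of the Main Theorem: Upper Bound}\label{app:upper}

We fix $C_0$ first and $C_1$ last. In Steps 1--5, the constants $C$ may depend on $C_0$ but not on $C_1$.

In the first branch of Algorithm~\ref{alg:test}, $s=O(B)$. In the second, $L\ge\frac12\log2r$, so $s=O(LB)$. The cost is at most $84s$. By Markov's inequality, the algorithm stops early with probability at most $0.1$. It therefore suffices to bound each error by $0.2$, ignoring that rule.

The hypothesis on $n$ gives $n\ge256s/\epsilon$. Hence $m\ge s$, and Algorithm~\ref{alg:fit} removes at most $\epsilon n/4$ coordinates. Given $\hat c$, we have $u_j=z_j+\xi_j$ on $J$, where $z=(e+(c-\hat c)R)_J$ is fixed and the $\xi_j$ are still independent and uniform. If $e=0$, then $z\in V$. If $e$ is an event, then, whatever $\hat c$ is,
\begin{equation}\label{eq:far}
\#\{j\in J:|z_j-v_j|\ge\tau\}\ge\tfrac34\epsilon m\quad\text{for all }v\in V.
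\end{equation}

\medskip\noindent\emph{Step 1: The fit.} We claim that if $e=0$, then
\begin{equation}\label{eq:pilot}
\E\exp(|z_j|/w)\le4\quad\text{for every }j\in J.
\end{equation}
Let $z^{(k)}_j=(c-\hat c)\cdot a_j$ after round $k$. We show by induction that $\E\exp(2^k|z^{(k)}_j|)\le4$ for every $j$ not yet removed.

Averaging the representations of $a_j$ over the $16\cdot2^k$ disjoint spanners of round $k$ gives $a_j=\sum_ib_ia_i$ with
\[
\sum_ib_i^2\le2^{-k}/8,\qquad |b_i|\le2^{-k}/8 .
\]
For $k=0$ we have $z_j^{(0)}=-\sum_ib_i\xi_i$, so Hoeffding's lemma gives $\E\exp(\pm z^{(0)}_j)\le e^{1/16}\le2$. For $k\ge1$,
\[
z^{(k)}_j=-\sum_ib_i\big(q(z_i^{(k-1)}+\xi_i)-z_i^{(k-1)}\big),
\]
and these $\xi_i$ are independent of the earlier rounds. By Lemma~\ref{lem:round}(d),
\[
\E\exp(\pm2^kz^{(k)}_j)\le\E\exp\Big(\sum_i\alpha_i\,2^{k-1}|z_i^{(k-1)}|\Big),\qquad\alpha_i=2^{k+2}b_i^2 .
\]
Since $\sum_i\alpha_i\le1/2$, H\"older's inequality and the induction hypothesis bound the right side by $4^{1/2}=2$. Adding the two signs completes the induction. As $w=2^{-K}$, \eqref{eq:pilot} follows.

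\medskip\noindent\emph{Step 2: The second branch.} If $|z_j|\ge\tau$, then $\Pr[o_j>\tau/2]\ge\tau/4$ by Lemma~\ref{lem:round}(b). By \eqref{eq:far} with $v=0$, an event is missed with probability at most $e^{-3}$.

If $e=0$, then \eqref{eq:pilot} gives
\[
\Pr[o_j>\tau/2]\le\tfrac12\E(|z_j|-\tau/2)_+\le2w\exp(-\tau/(2w)).
\]
A false alarm thus has probability at most $32w(\epsilon\tau)^{-1}\exp(-\tau/(2w))$. This is at most $0.1$ for large $C_1$, because
\[
\tau/w\ge C_1\big(\log2r+1/(r\epsilon)\big)\ge C_1\log(2/\epsilon).
\]

\medskip\noindent\emph{Step 3: Moments in the first branch.} For a fixed $z\in\R^J$, put
\[
z^\perp=z-Pz,\quad D(z)=\frac{\|z^\perp\|^2}m,\quad
\phi(t)=\min\{|t|,1\}\Big(1+\frac{|t|}w\Big)^4,\quad \Phi(z)=\sum_j\pi_j\phi(z_j).
\]
Lemma~\ref{lem:round}(a) gives $\E\widehat D=D(z)$. By part (b), a positive overshoot is at most $|z_j|$, and is at least $|z_j|/2$ with probability at least $1/2$. Hence
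\begin{equation}\label{eq:EG}
\Phi(z)/64\le\E G\le\Phi(z).
\end{equation}
We claim that
\begin{equation}\label{eq:var}
\Var\widehat D\le C\Big(\frac{w^2\Phi(z)}{s^2}+\frac{D(z)}s\max_j(|z_j|+z_j^2)\Big).
\end{equation}

Write $\chi_jq(u_j)/p_j=z_j+\delta_j$. The $\delta_j$ are independent and centred, with variances $\rho_j\le(z_j^2+2|z_j|)/p_j$. Then
\[
m(\widehat D-D(z))=\sum_j(1-P_{jj})\Big(\frac{\chi_jh(u_j)}{p_j}-z_j^2\Big)-2\sum_jg_j\delta_j-\sum_{i\ne j}P_{ij}\delta_i\delta_j,
\]
where $g_j=\sum_{i\ne j}P_{ij}z_i=(1-P_{jj})z_j-z_j^\perp$. The variances of the three terms are at most
\[
C\sum_j\frac{|z_j|^3+z_j^4}{p_j},\qquad
8\sum_j\big(z_j^2+(z_j^\perp)^2\big)\rho_j,\qquad
2\sum_{i\ne j}P_{ij}^2\rho_i\rho_j\le2\sum_jP_{jj}\rho_j^2 .
\]
The last inequality uses $2\rho_i\rho_j\le\rho_i^2+\rho_j^2$ and $\sum_iP_{ij}^2=P_{jj}$. From the definition of $\pi_j$,
\[
1/p_j\le m/s\le(m/s)^2\pi_j,\qquad P_{jj}/p_j^2\le(m/s)^2w\pi_j .
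\]
Since $w\le1$, considering $|t|\le1$ and $|t|>1$ separately gives
\[
|t|^3+t^4\le2w^2\phi(t),\qquad(|t|+t^2)^2\le4w\phi(t).
\]
Thus all the terms not involving $z^\perp$ sum to at most $C(m/s)^2w^2\Phi(z)$. The remaining one is at most $C(m^2/s)D(z)\max_j(|z_j|+z_j^2)$. This proves \eqref{eq:var}.

Put $\eta=w\sqrt r/s=r^{3/2}/s^2$. In the first branch, the choice of $s$ ensures that
\begin{equation}\label{eq:eta}
\eta\le\epsilon\tau^2/C_1^2,\qquad s\ge C_1/(\epsilon\tau).
\end{equation}

\medskip\noindent\emph{Step 4: False alarms.} Let $e=0$, so that $D(z)=0$. By \eqref{eq:pilot}, $\E\phi(z_j)\le Cw$, and hence $\E\Phi(z)\le Cws=Cr$. By \eqref{eq:EG}, we can fix $C_0$ so that $\Pr[G>C_0r]\le0.1$. By \eqref{eq:var}, $\E\widehat D^2\le C\eta^2$. By \eqref{eq:eta}, $\Pr[\widehat D>\epsilon\tau^2/16]\le0.1$ for large $C_1$.

\medskip\noindent\emph{Step 5: Missed events.} Fix any $z$ satisfying \eqref{eq:far}. We may assume that
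\begin{equation}\label{eq:quiet}
\Pr[G\le C_0r]>0.1,
\end{equation}
as otherwise we are done. Put
\[
t_j=w\big((C_0rp_j/\pi_j)^{1/4}-1\big)_+,\qquad H=\{j:|z_j|>100t_j\},\qquad\beta_j=p_j\Pr[o_j>0].
\]
A single sampled coordinate with $o_j>t_j$ forces $G>C_0r$. For $j\in H$, this happens with probability at least $0.99\beta_j$, by Lemma~\ref{lem:round}(b). Independence and \eqref{eq:quiet} then give
\begin{equation}\label{eq:beta}
\sum_{j\in H}\beta_j\le3 .
\end{equation}
In particular, the probability that some sampled $j\in H$ has $0<o_j\le t_j$ is at most $0.03$.

Let $z'$ equal $z$ outside $H$ and zero on $H$. Compute $\widehat D'$ and $G'$ from $z'+\xi$, using the same $\xi$ and $\chi$. Then $G'\le G$. Outside the event of probability $0.03$ just described, $G\le C_0r$ implies that $o_j=0$ for all sampled $j\in H$, and hence that $\widehat D=\widehat D'$. It remains to show that $\Pr[\widehat D'\le\epsilon\tau^2/16]\le0.1$.

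If $z'_j\ne0$, then $t_j>0$, and the $j$th term of $G'$ is at most $(\pi_j/p_j)(1+100t_j/w)^4\le10^8C_0r$. The other terms vanish. So $\Var G'\le Cr\,\E G'$. Chebyshev's inequality and \eqref{eq:quiet} give $\E G'\le Cr$, and then $\Phi(z')\le Cr$ by \eqref{eq:EG}. Also $|z'_j|\le Cwr^{1/4}$, so $|z_j'|+z_j'^2\le Cw\sqrt r$. Now \eqref{eq:var} yields
\[
\Var\widehat D'\le C\big(\eta^2+\eta D(z')\big).
\]

A coordinate with $|z_j|\ge\tau/2$ has $\beta_j\ge s\tau/(4m)$. By \eqref{eq:beta} and \eqref{eq:eta}, $H$ contains at most $12m/(s\tau)\le\epsilon m/4$ such coordinates. On all other coordinates, $|z_j-z'_j|<\tau/2$. By \eqref{eq:far}, $z'$ differs from each $v\in V$ by at least $\tau/2$ on at least $\epsilon m/2$ coordinates. Hence $D(z')\ge\epsilon\tau^2/8$. Chebyshev's inequality and \eqref{eq:eta} give
\[
\Pr[\widehat D'\le\epsilon\tau^2/16]\le C\Big(\frac{\eta^2}{D(z')^2}+\frac{\eta}{D(z')}\Big)\le0.1
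\]
for large $C_1$. This proves Theorem~\ref{thm:main}(i). \hfill$\square$

\section{Proof of the Main Theorem: Lower Bound}\label{app:lower}

We construct random events, replace the noise by a Gaussian mixture, and bound the power of adaptive Gaussian measurements. We then choose the subspace and combine these facts.

\medskip\noindent\emph{Step 1: Random events.} Let $\Pi_\epsilon$ be the law of a vector with independent coordinates, equal to $2\tau$ and to $-2\tau$ with probability $2\epsilon$ each, and to $0$ otherwise.

\begin{lem}\label{lem:far}
Let $\epsilon\le1/8$, $N\ge Cr\epsilon^{-1}\log(2/\epsilon)$ and $a_1,\dots,a_N\in\R^r$. With probability at least $0.99$ over $e\sim\Pi_\epsilon$, every $c\in\R^r$ has $|e_i-c\cdot a_i|\ge\tau$ for at least $2\epsilon N$ indices $i$.
\end{lem}

\begin{proof}
Let $f_i(c)$ be $2\tau$ if $c\cdot a_i\ge\tau$, be $-2\tau$ if $c\cdot a_i\le-\tau$, and be $0$ otherwise. If $e_i\ne f_i(c)$, then $|e_i-c\cdot a_i|\ge\tau$. The vector $f(c)$ is determined by membership in $2N$ half-spaces, so it takes at most $\sum_{i\le r}\binom{2N}i\le(6N/r)^r$ values. For each value, the coordinates of $e$ disagree with it independently, each with probability at least $4\epsilon$. By Chernoff's bound, fewer than $2\epsilon N$ disagree with probability at most $\exp(-\epsilon N/2)$. A union bound finishes the proof.
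\end{proof}

Suppose a random $e$ is an event with probability at least $0.99$. Then a tester's transcripts under this $e$ and under $e=0$ are at total variation distance at least $0.66-1/3>0.3$, for any prior on $c$.

Take any $R$, with $N=n$, $c=0$ and $e\sim\Pi_\epsilon$. Successive readings of distinct coordinates are independent, and each is within distance $4\epsilon\tau$ of uniform. Every tester therefore has cost
\begin{equation}\label{eq:easy}
s\ge1/(C\epsilon\tau).
\end{equation}

\medskip\noindent\emph{Step 2: A Gaussian mixture.}

\begin{lem}\label{lem:mix}
Let $d>0$, $b\ge3$ and $\lambda=b^2/d^2$. There is a random pair $(\mu,\sigma)$ with $\sigma>0$ and $\E\min\{\sigma^{-2},\lambda\}\le Cd\lambda$ that has the following property. If $g$ is an independent standard normal variable, then $\mu+\sigma g$ is within total variation distance $Cd\exp(-b^2/5)$ of the uniform law on $[-1,1]$.
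\end{lem}

\begin{proof}
Put $I_0=[-1,1]$. For $l\ge1$, put $\sigma_l=(3/2)^ld/b$ and $I_l=[-1+2^ld,1-2^ld]$, which is empty if $2^ld>1$. Let $\sigma_0\in(0,\sigma_1)$, and let $\varphi_v$ be the centred normal density of variance $v$. Define
\[
\nu_l=\one_{I_l}-\one_{I_{l+1}}*\varphi_{\sigma_{l+1}^2-\sigma_l^2},
\qquad\text{so that}\qquad
\sum_{l\ge0}\nu_l*\varphi_{\sigma_l^2}=\one_{I_0}*\varphi_{\sigma_0^2}.
\]
We have $\int\nu_l\le4\cdot2^ld$, and $\nu_l\ge0$ on $I_l$. The complement of $I_l$ is at distance at least $2^ld$ from $I_{l+1}$. So the negative part satisfies
\[
\int\nu_l^-\le2\E(\sigma_{l+1}g-2^ld)_+\le d\,(3/2)^l\exp\big(-\tfrac29(16/9)^lb^2\big).
\]
Thus $\sum_l\int\nu_l^-\le Cd\exp(-b^2/5)$ and $\int\nu_l^+\le5\cdot2^ld$.

Draw $(\mu,l)$ with density proportional to $\nu_l^+(\mu)$, and set $\sigma=\sigma_l$. The normalising constant is $2+\sum_l\int\nu_l^-$. The law of $\mu+\sigma g$ is then within $Cd\exp(-b^2/5)$ of $\frac12\one_{I_0}*\varphi_{\sigma_0^2}$, which is as close to uniform as we wish for small $\sigma_0$. Finally,
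\[
\E\min\{\sigma^{-2},\lambda\}\le\sum_{l\ge0}\tfrac52\,2^ld\,(4/9)^l\lambda\le Cd\lambda .\qedhere
\]
\end{proof}

\medskip\noindent\emph{Step 3: Adaptive Gaussian measurements.}

\begin{lem}\label{lem:gauss}
Given $e\in\R^N$ and $\zeta_1,\dots,\zeta_{t-1}$, let $\zeta_t$ be normal with mean $v_t\cdot e$ and variance $1$, where $v_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Suppose that $\Lambda=\sum_{t\le s}v_tv_t^\top$ always satisfies $\|\Lambda\|\le\gamma$ and $\tr\Lambda\le k\gamma$. Let $Q_0$ be the law of $(\zeta_t)_{t\le s}$ when $e=0$. Let $Q_1$ be its law when the $e_i$ are independent, equal to $\pm\theta$ with probability $p/2$ each, and zero otherwise. If $p\le1/2$ and $\theta^2\gamma\le1/32$, then
\[
\mathrm{KL}(Q_0\|Q_1)\le58\,p^2\theta^4\gamma^2k .
\]
\end{lem}

\begin{proof}
With $U=\sum_t\zeta_tv_t$, we have $dQ_1/dQ_0=\E_e\exp(e\cdot U-\frac12e^\top\Lambda e)$. Put
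\[
X_i=\exp(-\theta^2\Lambda_{ii}/2)\cosh(\theta U_i)-1,\qquad Y_i=\exp(-\theta^2\Lambda_{ii}/2)\sinh(\theta U_i).
\]
Tilt the law of each $e_i$ by $\exp(e_iU_i-\frac12\Lambda_{ii}e_i^2)$. The normalising constant is $1+pX_i\ge1/2$, and the tilted mean is $\bar e_i=p\theta Y_i/(1+pX_i)$. Jensen's inequality under the tilted product measure gives
\begin{align}
\log\frac{dQ_1}{dQ_0}&\ge\sum_i\log(1+pX_i)-\frac12\sum_{i\ne j}\Lambda_{ij}\bar e_i\bar e_j\notag\\
&\ge\sum_i\big(pX_i-p^2X_i^2-2p^2\theta^2\gamma Y_i^2\big).\label{eq:jensen}
\end{align}
Here we used $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\sum_{i\ne j}\Lambda_{ij}\bar e_i\bar e_j\le\gamma\|\bar e\|^2$.

Work under $Q_0$ and fix $i$. Let $X(t)$ and $Y(t)$ be the values of $X_i$ and $Y_i$ computed from the first $t$ measurements. Put $\alpha_t=\theta v_{t,i}$ and $\delta=\theta^2\gamma$, so that $\sum_t\alpha_t^2=\theta^2\Lambda_{ii}\le\delta$. The addition formulas give
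\begin{align*}
X(t)-X(t-1)&=(1+X(t-1))F_t+Y(t-1)S_t,\\
Y(t)-Y(t-1)&=Y(t-1)F_t+(1+X(t-1))S_t,
\end{align*}
where $F_t=\exp(-\alpha_t^2/2)\cosh(\alpha_t\zeta_t)-1$ and $S_t=\exp(-\alpha_t^2/2)\sinh(\alpha_t\zeta_t)$. Given the past, $F_t$ and $S_t$ are centred and uncorrelated, with variances $\cosh(\alpha_t^2)-1\le\alpha_t^4$ and $\sinh(\alpha_t^2)\le2\alpha_t^2$. So $X(t)$ and $Y(t)$ are square-integrable martingales starting at zero.

Write $\mathsf x=\E X_i^2$, $\mathsf y=\E Y_i^2$ and $\mathsf a=\theta^2\E\Lambda_{ii}$. By Doob's inequality, $\E\max_tX(t)^2\le4\mathsf x$ and $\E\max_tY(t)^2\le4\mathsf y$. Summing the conditional variances therefore gives
\[
\mathsf x\le2\delta\mathsf a+8\delta^2\mathsf x+8\delta\mathsf y,\qquad
\mathsf y\le4\mathsf a+16\delta\mathsf x+4\delta^2\mathsf y .
\]
For $\delta\le1/32$, the first inequality gives $\mathsf x\le3\delta\mathsf a+9\delta\mathsf y$. The second then gives $\mathsf y\le5\mathsf a$, whence $\mathsf x\le48\delta\mathsf a$. Taking expectations in \eqref{eq:jensen}, we obtain $\mathrm{KL}(Q_0\|Q_1)\le58p^2\delta\theta^2\,\E\tr\Lambda$.
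\end{proof}

\medskip\noindent\emph{Step 4: The subspace.} Say that $a_1,\dots,a_N\in\R^r$ are \emph{$k$-isometric} if the Gram matrix of every set of at most $3k$ of them has its eigenvalues in $[3/4,5/4]$. We use the standard restricted isometry bound \cite{BDDW}: if $N\ge r$ and $1\le k\le r/(C\log(eN/r))$, then $N$ independent vectors with law $\mathcal N(0,I/r)$ are $k$-isometric with probability at least $1-2\exp(-r/C)$, and in particular such vectors exist.

Take $k$-isometric vectors with $Cr\epsilon^{-1}\log(2/\epsilon)\le N\le n$. Divide the $n$ sensors as evenly as possible into $N$ types, and give a sensor of type $i$ the column $a_i$. Draw $e\sim\Pi_\epsilon$ in $\R^N$, and displace every sensor of type $i$ by $e_i$. Each type has at least $n/(2N)$ sensors. By Lemma~\ref{lem:far}, the displacement is an $(\epsilon,\tau)$-event with probability at least $0.99$.

We claim that the cost $s$ of any tester for this $R$ satisfies
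\begin{equation}\label{eq:hard}
s>k\qquad\text{and}\qquad s\ge\frac{\min\{k,k^{3/4}/\sqrt\epsilon\}}{C\tau\sqrt{\log 3k}} .
\end{equation}

\medskip\noindent\emph{Step 5: Proof of \eqref{eq:hard}.} We may assume that the tester reads exactly $s$ distinct coordinates. The noises on its successive readings are independent and uniform, however it chooses them.

Apply Lemma~\ref{lem:mix} with $d=k/(C_2s)$ and $b=3\sqrt{\log3k}$, where $C_2$ is a large constant. Then
\begin{equation}\label{eq:lambda}
\lambda=9C_2^2s^2k^{-2}\log3k .
\end{equation}
Replace the noise on the $t$th reading by an independent copy $\mu_t+\sigma_tg_t$ of the mixture. Under either hypothesis, this changes the law of the transcript by at most $Csd/k\le0.01$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:budget}
\sum_{t\le s}\min\{\sigma_t^{-2},\lambda\}\le k\lambda .
\end{equation}
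Condition on the tester's coins and on a sequence $(\mu_t,\sigma_t)_{t\le s}$ satisfying \eqref{eq:budget}. Under both hypotheses, draw $c\sim\mathcal N(0,\lambda^{-1}I)$ independently of $e$. The transcript is equivalent to
\[
y_t=c\cdot a_{i_t}+e_{i_t}+\sigma_tg_t,\qquad t\le s,
\]
where the type $i_t$ is a function of $y_1,\dots,y_{t-1}$.

For fixed $e$ and a fixed sequence of types, $y$ is normal with mean $Ee$ and covariance
\[
\Sigma=\lambda^{-1}(a_{i_t}\cdot a_{i_{t'}})_{t,t'}+\operatorname{diag}(\sigma_t^2),
\]
where $E$ is the matrix selecting $i_1,\dots,i_s$. Let $\Sigma=TT^\top$ be the lower triangular Cholesky factorisation. The first $t$ rows of $T^{-1}$ depend only on $i_1,\dots,i_t$. Choosing the types adaptively does not change the posterior of $c$ given $e$ and the past. Hence $\zeta=T^{-1}y$ has the form required by Lemma~\ref{lem:gauss}, with $v_t$ the $t$th row of $T^{-1}E$, and it determines $y$. The matrix $\Lambda=E^\top\Sigma^{-1}E$ satisfies, for every $f\in\R^N$,
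\begin{equation}\label{eq:profile}
f^\top\Lambda f=\min_{c'\in\R^r}\Big\{\lambda\|c'\|^2+\sum_iW_i(f_i-c'\cdot a_i)^2\Big\},\qquad W_i=\sum_{t:\,i_t=i}\sigma_t^{-2}.
\end{equation}

By \eqref{eq:budget}, $\sum_i\min\{W_i,\lambda\}\le k\lambda$ for every sequence of types. So $S=\{i:W_i>\lambda\}$ has at most $k$ elements. By $k$-isometry, there is a $c'$ with $c'\cdot a_i=f_i$ on $S$ and $\|c'\|^2\le2\|f\|^2$. Outside $S$, the numbers $W_i/\lambda$ lie in $[0,1]$ and sum to at most $k$. Therefore
\[
\sum_{i\notin S}W_i(c'\cdot a_i)^2\le\lambda\max_{|S'|\le k}\sum_{i\in S'}(c'\cdot a_i)^2\le2\lambda\|c'\|^2\le4\lambda\|f\|^2 .
\]
Substituting $c'$ in \eqref{eq:profile} gives $\|\Lambda\|\le(2+2+8)\lambda=12\lambda$. Substituting $c'=0$ gives $\Lambda_{ii}\le W_i$, so
\[
\tr\Lambda\le\sum_i\min\{W_i,12\lambda\}\le12k\lambda .
\]

Apply Lemma~\ref{lem:gauss} with $\gamma=12\lambda$, $\theta=2\tau$ and $p=4\epsilon$. Suppose the second inequality of \eqref{eq:hard} fails for a large enough $C$. Then \eqref{eq:lambda} gives $\theta^2\gamma\le1/32$ and $\mathrm{KL}(Q_0\|Q_1)\le0.02$. By Pinsker's inequality, the conditional transcripts are within distance $0.1$. The original transcripts are then within $0.1+3\cdot0.01<0.3$, contradicting Step 1.

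If $s\le k$, take $\mu_t$ uniform and $\sigma_t$ so small that the transcript changes by at most $0.01$. Now \eqref{eq:budget} holds for every $\lambda>0$, and a small enough $\lambda$ gives the same contradiction. This proves \eqref{eq:hard}.

\medskip\noindent\emph{Step 6: Conclusion.} Put $\epsilon'=\max\{\epsilon,1/(8\sqrt r)\}\le1/8$. Every $(\epsilon',\tau)$-event is an $(\epsilon,\tau)$-event, so we may use Steps 4 and 5 with $\epsilon'$ in place of $\epsilon$. Take $N=\lceil Cr\epsilon'^{-1}\log(2/\epsilon')\rceil$, which is at most $n$ by hypothesis. Then $\log(eN/r)\le CL$, so we can take $k=\lfloor r/(CL)\rfloor$.

If $k=0$, then $B\le CL/(\epsilon\tau)$, and \eqref{eq:easy} is enough. Otherwise,
\[
k\ge\frac r{CL},\qquad
\min\Big\{k,\frac{k^{3/4}}{\sqrt{\epsilon'}}\Big\}\ge\frac1{CL}\min\Big\{r,\frac{r^{3/4}}{\sqrt\epsilon}\Big\},
\]
and \eqref{eq:easy} and \eqref{eq:hard} together give $s\ge B/(CL\sqrt{\log2r})$.

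For a Gaussian $R$, divide the matrix by $\sqrt r$, which leaves the subspace unchanged. Then argue in the same way with $N=n$, $\epsilon'=\epsilon$ and $k=\lfloor r/(C\log(en/r))\rfloor$. This proves Theorem~\ref{thm:main}(ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

For bounded $r$, both claims follow from \eqref{eq:easy}. Otherwise, use the subspace of Step 4 of Appendix~\ref{app:lower} with $1/8$ in place of $\epsilon$, so that $N=O(r)$ and $k\ge r/C$. Fix $e\in\{0,\pm2\tau\}^N$ that gives a $(1/8,\tau)$-event, and let $c=0$.

We use the following consequence of \cite[Lemma 2.2]{CT}. If the $a_i$ are $k$-isometric, $|S|\le k$ and $f\in\R^S$, then there is a $c'$ with $c'\cdot a_i=f_i$ on $S$ and $|c'\cdot a_i|\le\|f\|/\sqrt k$ outside $S$.

Let $S$ be the set of types $i$ for which the tester reads a sensor $j$ of type $i$ with $|\xi_j|>1-4\tau$. If the cost is $s$, then $\E|S|\le4\tau s$. When $|S|\le k$, apply the fact above with $f=e_S$. A sensor of type in $S$ then has residual $x_j-c'\cdot a_i=\xi_j$. Any other sensor that was read has residual at most $(1-4\tau)+2\tau+2\tau=1$ in absolute value. So a conservative tester raises no alarm. Markov's inequality gives $2/3\le4\tau s/k$, which is the first claim.

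For the second, place the same construction on $\lceil8\epsilon n\rceil\ge N$ sensors. Give the other sensors zero columns and no displacement. The result is an $(\epsilon,\tau)$-event, and the other sensors are consistent with every $c'$. Under uniform sampling, $\E|S|\le4\tau s\lceil8\epsilon n\rceil/n\le64\epsilon\tau s$. The same argument gives $s\ge r/(C\epsilon\tau)$. \hfill$\square$

\end{document}
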